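\documentclass[a4paper,english,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[A learner's order and its mistakes]{When Does a Learner's Order Affect the Randomness of its Mistakes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner fits a Markov model of order $k$ to $m$ bits from a binary Markov source and then predicts the bits that follow. Let $\bar\xi_\nu$ be its frequency of mistakes on the first $\nu$ occasions when it predicts $0$. Ratsaby stated a bound, exponential in $k$, on the distance from $\bar\xi_\nu$ to the probability $\beta$ that the source emits a $1$. We show that $\beta$ is in general the wrong centre, and we determine the optimal joint dependence on $k$ and $m$ around the right one. Suppose that the transition probabilities differ from $0$, $\frac12$ and $1$ and that the Bayes rule is not constant, and let $H$ be the entropy rate. Then the deviation is $O(\sqrt{\kappa\ln(2/\delta)/\ell})$ at confidence $1-\delta$, for all $\nu\geq\ell$ at once, where $\kappa$ is of order $1+\min\{k,(H-k^{-1}\ln m)^{-2}\}$. No choice of centre allows a coefficient of smaller order. Thus the coefficient is large only near $k=(\ln m)/H$, and there we compute the limiting centre and variance exactly. For every ergodic source we also give an explicit bound of order $\sqrt{k\ln(2/\delta)/\ell}$.
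\end{abstract}

\maketitle

\section{Overview}

Let $\{X_t:t\in\mathbb Z\}$ be a stationary binary Markov chain of order $k^*\geq1$, called the \emph{source}. We assume that it is ergodic, meaning that its transition matrix $T$ is irreducible on the words of length $k^*$ that have positive probability. A learner of order $k$ has the state space $\mathbb S_k=\{0,1\}^k$, and its state at time $t$ is
\[
S_t:=(X_{t-k+1},\ldots,X_t).
\]
The following problem is due to Ratsaby \cite{R09}.

\emph{Estimation problem}: From the \emph{training} sequence $X_1,\ldots,X_m$ the learner computes a rule $\hat d:\mathbb S_k\to\{0,1\}$. At each time $t\geq m$ it offers $\hat d(S_t)$ as its prediction of $X_{t+1}$. Let $\xi_1,\xi_2,\ldots$ be the successive bits for which the prediction is $0$, so that $\xi_j=1$ marks a mistake, and put
\[
\bar\xi_\nu:=\frac1\nu\sum_{j=1}^{\nu}\xi_j .
\]
Around which value does $\bar\xi_\nu$ concentrate when $\nu\geq\ell$, and how does the deviation depend on $k$, $m$ and $\ell$?

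A testing sequence of finite length $n$ yields a random number $\nu$ of selected bits. Our upper bounds hold for all $\nu\geq\ell$ simultaneously, so they cover every $n$.

\section{Introduction}

Let $\FF_t$ be the $\sigma$-field generated by $\{X_j:j\leq t\}$. We write $\pi(s)$ for the stationary probability of a word $s$, $\pi(D)$ for that of a set of words of equal length, and $\pi f$ for the stationary mean of a function $f$ of finitely many bits. If $s$ has at least $k^*$ bits and $\pi(s)>0$, then $p(x|s)$ is the probability that $s$ is followed by $x$. Put $\beta:=\PP(X_t=1)$.

\emph{The learner}: We use the learner of \cite{R09}. Let $m>k$. For $s\in\mathbb S_k$, let $\hat p(1|s)$ be the number of occurrences of the word $s1$ in the training sequence divided by the number of occurrences of $s$. Then
\begin{equation}\label{eq:rule}
\hat d(s):=\begin{cases}1&\text{if $s$ occurs and }\hat p(1|s)>\frac12,\\ 0&\text{otherwise.}\end{cases}
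\end{equation}
In particular the learner predicts $0$ at a state that it has never seen. For a fixed rule $d$ define
\[
q_d:=\PP(d(S_0)=0),\qquad \beta_d:=\PP(X_1=1\mid d(S_0)=0),
\]
and let $\hat q$, $\hat\beta$ be their values at $d=\hat d$. If $\hat q=0$ then no bit is selected. In that case we put $\hat\beta=\beta$ and regard all deviations of $\bar\xi_\nu$ as zero.

Theorem 1 of \cite{R09} concerns a reversible source with second eigenvalue $\lambda$. Put $\gamma=(1-\lambda_+)/(1+\lambda_+)$, where $\lambda_+=\max\{0,\lambda\}$. The theorem asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
|\bar\xi_\nu-\beta|^2\leq\frac{2^k w\ln(e/w)+\ln(8/\delta)}{2\ell\gamma},
\qquad w=\sqrt{2^{2-k}\ln(2/\delta)}+\rho^{(m)},
\end{equation}
where $\rho^{(m)}\in[0,1]$ depends on the training counts. Its hypothesis is
\begin{equation}\label{eq:oldhyp}
2^k(2e-1)^2\mu^2\geq4\ln(2/\delta).
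\end{equation}
Here $\mu$ is the average over states $s$ of the probability that a binomial variable with parameters $m_s$ and $p(1|s)$ falls on the wrong side of $m_s/2$, and $m_s$ is the training count of $s$. The problem was pursued experimentally in \cite{R09b} and theoretically in \cite{R15,R19}. The theme of that work is that a more complex learner can make less random mistakes.

We first show that \eqref{eq:old} is false as stated, so that an improvement has to reconsider the centre. Take $k^*=1$, $p(1|0)=\frac34$ and $p(1|1)=\frac12-\zeta$, which is a reversible source, and take $k=6$, $\delta=\frac14$. Consider the event that all $64$ states occur in training, that $\hat d=1$ at every state ending in $0$, and that $\hat d=0$ at some state ending in $1$. The last requirement is met if at most half of the $1$s among $X_6,\ldots,X_{m-1}$ are followed by a $1$. For $\zeta=0$, the law of large numbers and the central limit theorem therefore give an $m$ for which the event has probability above $\frac25$. Fix this $m$. By continuity the same is true for small $\zeta>0$.

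A binomial variable with parameters $j\geq1$ and $\frac12$ exceeds $j/2$ with probability at least $\frac14$. So for small $\zeta$ we have $\mu\geq\frac12\cdot\frac15$ on our event, and \eqref{eq:oldhyp} holds. But on this event every selected bit follows a $1$, so $\bar\xi_\nu\to\frac12-\zeta$, whereas $\beta=3/(5+4\zeta)$. These differ by at least $\frac1{10}$, while the right side of \eqref{eq:old} tends to $0$ as $\ell\to\infty$. The proof in \cite{R09} treats the selection times as fixed, although they depend on the data. (The example concerns \eqref{eq:old} only, and not the later formulations \cite{R15,R19}.)

The appropriate centre is $\hat\beta$. To bound the deviation from it one can apply a general inequality for dependent sequences \cite{Rio,GO,Paulin,FJS} to the chain of words of length $k+1$. That chain needs about $k$ steps to mix. The resulting bound on the squared deviation therefore carries a factor of order at least $k$ for every $m$, and it deteriorates when $\hat q$ is small. Our first theorem removes the dependence on $\hat q$. The second, which is the main result, replaces the factor $k$ by the optimal function of $k$ and $m$.

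The scale $\ln m=kH$ that appears below is familiar from the waiting time for a random word to occur in an independent sequence. The threshold goes back to Wyner and Ziv \cite{WZ}, and for its Gaussian window of width $\sqrt k$ see Kontoyiannis \cite{Kon} and Wyner \cite{Wyner}. Those results concern a single word, and they suggest the form of the centre in Theorem \ref{Th3}. The deviation bounds and the variance depend on the joint behaviour of all the overlapping words of the testing sequence.

\emph{Problem setting}: Let $m>k\geq1$ and $\ell\geq1$. Write $\osc h=\max h-\min h$. Let $\Delta:=\osc p(1|\cdot)$, and let $\tau$ be the least constant such that
\[
\osc h\leq\tau\osc(h-Th)
\]
for all functions $h$ on the states of the source. It is finite by irreducibility. Put $L:=\tau+\max\{0,k-k^*\}$.

Call the source \emph{regular} if all $p(1|s)$ lie in $(0,1)\setminus\{\frac12\}$ and the Bayes rule $d^*(s):=\one\{p(1|s)>\frac12\}$ takes both values. The sources simulated in \cite{R09b} are of this kind. For a regular source let $q^*$ be the probability that $d^*$ predicts $0$, and let $\beta^*$ be the conditional probability that this prediction is wrong. Then $0<q^*<1$. Also $\beta^*<\beta$, since $\beta$ is a proper mixture of $\beta^*<\frac12$ and a number above $\frac12$. Define
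\[
\imath_t:=-\ln p(X_t|X_{t-k^*},\ldots,X_{t-1}),\qquad H:=\EE\imath_t,\qquad
\sigma^2:=\lim_{n\to\infty}\frac1n\Var\sum_{t=1}^n\imath_t .
\]
The entropy rate $H$ lies in $(0,\ln2)$, and we shall see that $\sigma>0$. Finally let
\begin{equation}\label{eq:kappa}
\eta:=\min\Bigl\{1,\Bigl|H-\frac{\ln m}{k}\Bigr|\Bigr\},\qquad \kappa:=\min\{k,\eta^{-2}\}\in[1,k].
\end{equation}

\begin{thm}\label{Th1}
For every ergodic source and every $0<\delta<1$, with probability at least $1-\delta$ conditionally on the training sequence,
\[
\sup_{\nu\geq\ell}|\bar\xi_\nu-\hat\beta|\leq\bigl(1+\Delta\sqrt{8L}\bigr)\sqrt{\frac{\ln(5/\delta)}{2\ell}} .
\]
This holds for any rule of order $k$ computed from the training sequence.
\end{thm}

\begin{thm}\label{Th2}
For every regular source there are constants $c,C>0$, depending only on the source, such that the learner \eqref{eq:rule} has the following properties.

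\emph{(a)} Let $\beta_0=\beta$ if $\ln m\leq kH$, and $\beta_0=\beta^*$ otherwise. If $e^{-(k+\ln m)^2}\leq\delta<1$ then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{\nu\geq\ell}|\bar\xi_\nu-\hat\beta|\leq C\sqrt{\frac{\kappa\ln(2/\delta)}{\ell}}
\qquad\text{and}\qquad|\hat\beta-\beta_0|\leq Ce^{-ck\eta^2}.
\end{equation}
When $\ln m\leq kH$ this holds for all $0<\delta<1$.

\emph{(b)} If $k\geq C$ and $\ell\geq Ck$ then, for every $m>k$ and every real function $b$ of the training sequence,
\[
\PP\bigl(|\bar\xi_\ell-b|\geq c\bigr)\geq e^{-C\ell/\kappa}.
\]
\end{thm}

Let $\Phi$ be the standard normal distribution function, and let $\Phi_u(z)$ be the probability that two jointly normal standard variables with correlation $u$ are both at most $z$.

\begin{thm}\label{Th3}
Let the source be regular. Given a training sequence with $\hat q>0$, the law of $\sqrt\nu(\bar\xi_\nu-\hat\beta)$ tends as $\nu\to\infty$ to a centred normal law, whose variance we call $\hat v$. Suppose that $k\to\infty$ and $(\ln m-kH)/(\sigma\sqrt k)\to z\in\mathbb R$, and put $q(z):=1-(1-q^*)\Phi(z)$. Then, in probability,
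\begin{align*}
\hat\beta&\to\beta(z):=\beta-(\beta-\beta^*)\frac{q^*\Phi(z)}{q(z)},\\
\frac{\hat v}{k}&\to\frac{2(q^*)^2(\beta-\beta^*)^2}{q(z)^3}\int_0^1\bigl(\Phi_u(z)-\Phi(z)^2\bigr)\,du>0 .
\end{align*}
\end{thm}

Some comments on the parameters follow.
\begin{enumerate}
\item The order $k$ disappears from the first bound in \eqref{eq:main} as soon as $(\ln m)/k$ stays away from $H$, on either side. The dependence on $k$ is not monotone. For a fixed large $m$, the coefficient $\kappa$ is of order $1$ for small $k$, rises to order $\ln m$ at $k=(\ln m)/H$, and returns to order $1$.
\item The coefficient $\kappa$ is optimal for all large $k$ and every $m$. Suppose that the first bound in \eqref{eq:main} held with $\kappa'$ in place of $\kappa$ and any centre $b$. Take $\ell=\lceil Ck\rceil$ and $\delta=\frac12e^{-C\ell/\kappa}$, which is admissible for large $k$. Part (b) then forces $\kappa'\geq c'\kappa$ with $c'>0$ depending only on the source. In the critical window, Theorem \ref{Th3} shows that the order $\sqrt{k/\ell}$ is also attained at a fixed confidence level.
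\item The training length $m$ decides whether $\beta$ is the centre. For $\ln m\leq kH$, adding the two bounds in \eqref{eq:main} gives a valid replacement for \eqref{eq:old}. Applying Theorems \ref{Th2} and \ref{Th3} along subsequences shows that, as $k\to\infty$, $\hat\beta\to\beta$ in probability if and only if $(\ln m-kH)/\sqrt k\to-\infty$.
\item Reversibility is not needed. For a two-state source, $\Delta=|\lambda|$ and $\tau=1/(1-\lambda)\leq1/\gamma$. For independent bits, $\Delta=0$ and $\hat\beta=\beta$, and Theorem \ref{Th1} does not involve $k$.
\item We do not compute the constants of Theorem \ref{Th2}. For sources that are not regular we prove only Theorem \ref{Th1}.
\end{enumerate}

\section{Proof of Theorem \ref{Th1}}

We use Ville's inequality: a non-negative supermartingale that starts at $M_0$ ever reaches the level $x$ with probability at most $M_0/x$. Put $p_t:=\PP(X_{t+1}=1\mid\FF_t)$. The first lemma is a standard form of Hoeffding's bound \cite{Hoeffding}.

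\begin{lem}\label{lem:mart}
For $t\geq i$ let $a_t\in\{0,1\}$ be $\FF_t$-measurable. Put $N_n=\sum_{t=i}^{i+n-1}a_t$ and $R_n=\sum_{t=i}^{i+n-1}a_t(X_{t+1}-p_t)$. For $x,\epsilon>0$,
\[
\PP\bigl(N_n\geq x\text{ and }|R_n|\geq\epsilon N_n\text{ for some }n\bigm|\FF_i\bigr)\leq2e^{-2x\epsilon^2}.
\]
\end{lem}

\begin{proof}
By Hoeffding's lemma, $\exp\{\pm4\epsilon R_n-2\epsilon^2N_n\}$ are supermartingales starting at $1$. On the event in question one of them reaches $e^{2x\epsilon^2}$.
\end{proof}

Condition on $\FF_m$, so that $\hat d$ is fixed, and assume $\hat q>0$. Let $K=\max\{k,k^*\}$, let $Z_t$ be the word of the last $K$ bits at time $t$, and let $P$ be the transition operator of the Markov chain $Z_t$. Regard $a:=1-\hat d$ as a function of $K$ bits. From now on
\begin{equation}\label{eq:NU}
N_n:=\sum_{t=m}^{m+n-1}\bigl(1-\hat d(S_t)\bigr),\qquad U_n:=\sum_{t=m}^{m+n-1}\bigl(1-\hat d(S_t)\bigr)X_{t+1},
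\end{equation}
so that $\bar\xi_\nu=U_n/N_n$ whenever $N_n=\nu$. With $g(s):=a(s)(p(1|s)-\hat\beta)$ we have
\begin{equation}\label{eq:split}
U_n-\hat\beta N_n=\sum_{t=m}^{m+n-1}a(Z_t)(X_{t+1}-p_t)+\sum_{t=m}^{m+n-1}g(Z_t).
\end{equation}
Lemma \ref{lem:mart} controls the first sum. Since $\hat\beta$ is the stationary average of $p(1|\cdot)$ over $\{a=1\}$, we have $\pi g=0$, $|g|\leq\Delta a$ and $\osc g\leq\Delta$. If $\Delta=0$ the second sum vanishes, so assume $\Delta>0$.

The function $P^{K-k^*}g$ depends only on the last $k^*$ bits, has mean zero, and has oscillation at most $\Delta$. Hence it equals $h'-Th'$ for a function $h'$ of these bits with $\osc h'\leq\tau\Delta$. Then
\[
h:=h'+\sum_{0\leq j<K-k^*}P^jg
\]
satisfies $h-Ph=g$ and $\osc h\leq\Delta L$. Adding a constant, we may assume $0\leq h\leq\Delta L$.

We form a multiplicative supermartingale of the kind used by Donsker and Varadhan \cite{DV}. For $\theta>0$ let $u=1+\theta h\geq1$. Then $Pu=u-\theta g\leq ue^{-\theta g/u}$, and so
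\[
e^{\theta g}Pu\leq u\exp\{\theta^2gh/u\}\leq u\exp\{\theta^2\Delta^2La\}.
\]
Because of the factor $a$, nothing is lost at times when no bit is selected. It follows that
\[
M_n:=u(Z_{m+n})\exp\Bigl\{\theta\sum_{t=m}^{m+n-1}g(Z_t)-\theta^2\Delta^2LN_n\Bigr\}
\]
is a supermartingale. Let $0<\epsilon\leq\Delta$ and $\theta=\epsilon/(2\Delta^2L)$, so that $M_0\leq\frac32$. If $N_n\geq\ell$ and the sum of the $g(Z_t)$ exceeds $\epsilon N_n$, then $M_n\geq\exp\{\ell\epsilon^2/(4\Delta^2L)\}$. The same argument applies to $-g$, so
\begin{equation}\label{eq:drift}
\PP\Bigl(N_n\geq\ell\text{ and }\Bigl|\sum_{t=m}^{m+n-1}g(Z_t)\Bigr|>\epsilon N_n\text{ for some }n\Bigm|\FF_m\Bigr)\leq3e^{-\ell\epsilon^2/(4\Delta^2L)}.
\end{equation}
For $\epsilon>\Delta$ the event is empty, so \eqref{eq:drift} holds for all $\epsilon>0$.

Use Lemma \ref{lem:mart} with $x=\ell$ and $\epsilon=\epsilon_1:=\sqrt{\ln(5/\delta)/(2\ell)}$, and use \eqref{eq:drift} with $\epsilon=\Delta\sqrt{8L}\,\epsilon_1$. The two exceptional probabilities are at most $2\delta/5$ and $3\delta/5$. Theorem \ref{Th1} now follows from \eqref{eq:split}.\qed

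\section{Proof of Theorem \ref{Th2}(a)}

From here on the source is regular. Fix $\alpha>0$ such that $p(x|s)\geq\alpha$ and $|p(1|s)-\frac12|\geq\alpha$ for all $x$ and $s$. The letters $c,C$ denote positive constants that depend only on the source and may change from line to line.

For every word $s$ of any length $j$,
\begin{equation}\label{eq:dom}
\alpha^{k^*}\pi(s)\leq\PP\bigl((X_{t+1},\ldots,X_{t+j})=s\bigm|\FF_t\bigr)\leq\alpha^{-k^*}\pi(s).
\end{equation}
Indeed, the conditional and the stationary probabilities differ only in the factor for the first $\min\{j,k^*\}$ bits, which lies in $[\alpha^{k^*},1]$ in both cases. The next lemma is standard, and its proof is the one in \cite{GO}.

\begin{lem}\label{lem:local}
Let $\phi_t=\phi(X_{t-k^*},\ldots,X_t)$ with $|\phi|\leq1$. Then $|\EE(\phi_{t+j}\mid\FF_t)-\pi\phi|\leq Ce^{-cj}$ for $j\geq0$, and
\[
\PP\Bigl(\max_{j\leq n}\Bigl|\sum_{t=i}^{i+j-1}(\phi_t-\pi\phi)\Bigr|\geq x\Bigm|\FF_i\Bigr)\leq Ce^{-cx^2/n}.
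\]
The constants depend only on $k^*$ and on a positive lower bound for the transition probabilities.
\end{lem}

\begin{proof}
Whatever the past, the next $k^*+1$ bits are all $0$ with probability at least $\alpha^{k^*+1}$. Doeblin's coupling gives the first claim. Hence $h_t:=\sum_{j\geq0}(\EE(\phi_{t+j}\mid\FF_t)-\pi\phi)$ is bounded by $C$, and
\begin{equation}\label{eq:poisson}
\phi_t-\pi\phi=(h_t-h_{t+1})+\bigl(h_{t+1}-\EE(h_{t+1}\mid\FF_t)\bigr).
\end{equation}
The first term telescopes and the second is a bounded martingale difference. Apply the maximal Azuma--Hoeffding inequality.
\end{proof}

By \eqref{eq:dom},
\begin{equation}\label{eq:info}
\Bigl|\ln\pi(S_t)+\sum_{j=t-k+1}^t\imath_j\Bigr|\leq C.
\end{equation}
The next lemma says that, roughly, a state is learnt when $m\pi(s)$ is large and is assigned $0$ when $m\pi(s)$ is small.

\begin{lem}\label{lem:word}
For $k\geq k^*$ and $s\in\mathbb S_k$,
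\[
\PP(\hat d(s)=1)\leq m\pi(s),\qquad\PP(\hat d(s)\neq d^*(s))\leq Ce^{-cm\pi(s)/k}.
\]
\end{lem}

\begin{proof}
Let $N$ count the times $k\leq t\leq m-1$ with $S_t=s$. If $\hat d(s)=1$ then $N\geq1$, which gives the first bound.

Among these times there are $\lfloor(m-1)/k\rfloor\geq m/(2k)$ multiples of $k$. At each of them, $S_t=s$ has probability at least $\alpha^{k^*}\pi(s)$ given $\FF_{t-k}$. Thus $\EE e^{-N}\leq e^{-2x}$ with $x=\alpha^{k^*}m\pi(s)/(8k)$, and $\PP(N<x)\leq e^{-x}$. We may assume $x\geq2/\alpha$, since otherwise the second bound holds by the choice of $C$.

The estimate $\hat p(1|s)$ differs by at most $1/N$ from the proportion of the $N$ visits that are followed by a $1$, the difference being due to a possible visit at time $m$. So if $N\geq x$ and $\hat d(s)\neq d^*(s)$, this proportion is at distance at least $\alpha/2$ from $p(1|s)$. By Lemma \ref{lem:mart} that has probability at most $2e^{-x\alpha^2/2}$.
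\end{proof}

Put $\Lambda:=k\eta^2$, and let $C_0\geq k^*$ be a sufficiently large constant. If $\Lambda<C_0$ then $\kappa\geq k/C_0$. In that case the first bound of \eqref{eq:main} follows from Theorem \ref{Th1} and the second is trivial. So assume $\Lambda\geq C_0$. Then $k\geq C_0$ and $\kappa=k/\Lambda$.

Let $d_0\equiv0$ if $\ln m\leq kH$, and $d_0=d^*$ otherwise. This rule uses at most $k^*$ bits, and it has $q_{d_0}\geq q^*$ and $\beta_{d_0}=\beta_0$. We compare $\hat d$ with it through the set
\[
D:=\{s\in\mathbb S_k:\hat d(s)\neq d_0(s)\}.
\]

\begin{lem}\label{lem:good}
There is an event $G\in\FF_m$ with $\PP(G^c)\leq\frac12e^{-(k+\ln m)^2}$ such that
\[
\pi(D)\leq Ce^{-c\Lambda}\ \text{ on }G,\qquad\PP(G,\ S_t\in D)\leq Ce^{-c\Lambda}\ \text{ for all }t\geq m.
\]
Here $c,C$ do not depend on $C_0$. If $\ln m\leq kH$ then $G$ is the whole space.
\end{lem}

\begin{proof}
Let $B=\{s\in\mathbb S_k:|\ln\pi(s)+kH|\geq k\eta/2\}$. By \eqref{eq:info} and Lemma \ref{lem:local}, $\pi(B)\leq Ce^{-c\Lambda}$.

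Suppose $\ln m\leq kH$. For $s\notin B$ we have $m\pi(s)\leq e^{-k\eta/2}\leq e^{-\Lambda/2}$. Since $D\subset\{S_k,\ldots,S_{m-1}\}$, it follows that $\pi(D)\leq\pi(B)+e^{-\Lambda/2}$. If $t\geq m$ and $S_t\in D$, then $S_t=S_j$ for some $k\leq j<m$. When $j\leq t-k$, conditioning on $\FF_{t-k}$ and using \eqref{eq:dom} gives $\PP(S_t=S_j\notin B)\leq Ce^{-\Lambda/2}/m$. For each of the at most $k$ other values of $j$, every bit of $S_t$ has to repeat a specified earlier bit, which has probability at most $(1-\alpha)^k$. As $\Lambda\leq k$,
\[
\PP(S_t\in D)\leq\pi(B)+Ce^{-\Lambda/2}+k(1-\alpha)^k\leq Ce^{-c\Lambda}.
\]

Suppose now that $y:=\ln m-kH>0$, and let $G=\{D\subset B\}$. Both inequalities of the lemma follow from the bound on $\pi(B)$. We have $y\geq k\eta\geq\sqrt k\geq\sqrt{C_0}$, and $m\pi(s)\geq e^{y/2}$ for $s\notin B$. Lemma \ref{lem:word} and a union bound give
\[
\PP(G^c)\leq C2^{y^2}\exp\{-ce^{y/2}/y^2\}\leq\tfrac12e^{-9y^4}
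\]
if $C_0$ is large. Finally $k+\ln m=k+kH+y\leq3y^2$.
\end{proof}

For large $C_0$ we have $\hat q\geq q^*-\pi(D)\geq q^*/2$ on $G$. For any fixed rule $d$,
\[
q_d(\beta_d-\beta_0)=\EE\bigl[(d_0(S_0)-d(S_0))(X_1-\beta_0)\bigr].
\]
Hence $\hat q|\hat\beta-\beta_0|\leq\pi(D)$, and the second bound of \eqref{eq:main} holds on $G$.

For the first bound we use the usual equivalences for sub-Gaussian variables \cite[Proposition 2.5.2]{Ver}. Up to changes in the constants, the tail bound $\PP(|Y|\geq x)\leq Ce^{-cx^2/v}$ is equivalent to the moment bounds $\|Y\|_r\leq C\sqrt{rv}$, $r\geq1$. For centred $Y$ it is also equivalent to $\EE e^{\theta Y}\leq e^{C\theta^2v}$, $\theta\in\mathbb R$. In particular,
\begin{equation}\label{eq:rare}
\text{if }|Y|\leq1\text{ and }\PP(Y\neq0)\leq Ce^{-c\Lambda},\text{ then one may take }v=1/\Lambda,
\end{equation}
both for $Y$ and for $Y-\EE Y$. This is a crude form of an inequality of Kearns and Saul \cite{KS}. The gain of $1/\Lambda$ will offset the loss of $k$ that comes from the overlap of the states.

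\begin{lem}\label{lem:moment}
Let $(F_t,\bar F)$ be either $(1-\hat d(S_t),\,\hat q)$ or $((1-\hat d(S_t))X_{t+1},\,\hat q\hat\beta)$. For every finite interval $I$ of times $t\geq m$ and every $r\geq1$,
\[
\Bigl\|\one_G\sum_{t\in I}(F_t-\bar F)\Bigr\|_r\leq C\sqrt{r\kappa|I|}.
\]
\end{lem}

\begin{proof}
Let $\phi_{t+1}$ be the expression $F_t$ with $d_0$ in place of $\hat d$. By Lemma \ref{lem:local}, its centred sum has norm at most $C\sqrt{r|I|}$. It remains to bound $\sum_{t\in I}(f_t-\pi f)$, where
\[
f_t=f(S_t,X_{t+1}):=\one_G(F_t-\phi_{t+1}).
\]
The function $f$ is determined by $\FF_m$. It satisfies $|f_t|\leq\one_G\one\{S_t\in D\}$ and $|\pi f|\leq Ce^{-c\Lambda}$.

At most $\min\{k,|I|\}\leq\sqrt{k|I|}$ times in $I$ satisfy $t<m+k$. For each of them, Lemma \ref{lem:good} and \eqref{eq:rare} give $\|f_t-\pi f\|_r\leq C\sqrt{r/\Lambda}$. Together they contribute at most $C\sqrt{rk|I|/\Lambda}$.

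For $t\geq m+k$ put $\bar f_t=\EE(f_t\mid\FF_{t-k})$. By \eqref{eq:dom} and Lemma \ref{lem:good}, $\PP(f_t\neq0\mid\FF_{t-k})\leq Ce^{-c\Lambda}$. So by \eqref{eq:rare},
\[
\EE\bigl(e^{\theta(f_t-\bar f_t)}\bigm|\FF_{t-k}\bigr)\leq e^{C\theta^2/\Lambda}\qquad(\theta\in\mathbb R).
\]
As in \cite{Hoeffding}, split these times into residue classes modulo $k+1$, of sizes $n_0,\ldots,n_k$. The terms that precede $f_t-\bar f_t$ in its class are $\FF_{t-k}$-measurable. The last bound can therefore be iterated, and the sum over the $i$th class has norm at most $C\sqrt{rn_i/\Lambda}$. Since $\sum_i\sqrt{n_i}\leq\sqrt{(k+1)|I|}$, the classes contribute at most $C\sqrt{rk|I|/\Lambda}$.

Lastly, $\bar f_t=\psi(X_{t-k-k^*+1},\ldots,X_{t-k})$, where the function $\psi$ is determined by $\FF_m$, does not depend on $t$, and satisfies $|\psi|\leq1$ and $\pi\psi=\pi f$. As $t-k\geq m$, Lemma \ref{lem:local} applies conditionally and bounds the norm of the sum of the $\bar f_t-\pi f$ by $C\sqrt{r|I|}$. The lemma follows because $k/\Lambda=\kappa\geq1$.
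\end{proof}

We pass to a uniform bound by the classical dyadic argument (see \cite{Moricz}). Let $r\geq4$ and $\Sigma_n=\one_G\sum_{t=m}^{m+n-1}(F_t-\bar F)$. For $n\leq2^J$, the set $\{0,\ldots,n-1\}$ is a disjoint union of dyadic subintervals of $\{0,\ldots,2^J-1\}$, at most one of each length. There are $2^{J-j}$ such subintervals of length $2^j$. By Lemma \ref{lem:moment},
\[
\Bigl\|\max_{n\leq2^J}|\Sigma_n|\Bigr\|_r\leq C\sum_{j=0}^J2^{(J-j)/r}\sqrt{r\kappa2^j}\leq C\sqrt{r\kappa2^J}.
\]
Dividing by $2^{J-1}$ and summing over the $J$ with $2^J\geq\ell$ gives
\[
\Bigl\|\sup_{n\geq\ell}|\Sigma_n|/n\Bigr\|_r\leq C\sqrt{r\kappa/\ell}.
\]
Take $r=4+\ln(4/\delta)$. By Markov's inequality, the supremum exceeds $e$ times this bound with probability at most $\delta/4$. There are two choices of $F_t$, and $\PP(G^c)\leq\delta/2$. So with probability at least $1-\delta$, the event $G$ occurs and
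\[
\Bigl|\frac{N_n}{n}-\hat q\Bigr|+\Bigl|\frac{U_n}{n}-\hat q\hat\beta\Bigr|\leq C\sqrt{\frac{\kappa\ln(2/\delta)}{\ell}}\qquad\text{for all }n\geq\ell.
\]
If $N_n=\nu\geq\ell$, then $n\geq\ell$ and
\[
\hat q(\bar\xi_\nu-\hat\beta)=\Bigl(\frac{U_n}{n}-\hat q\hat\beta\Bigr)-\bar\xi_\nu\Bigl(\frac{N_n}{n}-\hat q\Bigr).
\]
Since $\hat q\geq q^*/2$ on $G$, part (a) is proved.\qed

\section{Proof of Theorem \ref{Th2}(b)}

We use a change of measure. After training, we perturb the source by an amount of order $\kappa^{-1/2}$. A perturbation in one direction makes most test states new to the learner, and one in the other direction makes most of them well learnt. The frequency of mistakes is then close to $\beta$ or to $\beta^*$, respectively, and $b$ cannot be close to both.

On words of length $k^*+1$ put
\[
\pi_\theta:=(1-\theta)\pi+\theta\,2^{-(k^*+1)}.
\]
For $|\theta|$ at most a small constant $\theta_0$, this is a positive distribution whose marginals on the first and on the last $k^*$ bits agree. It therefore defines a stationary source of order $k^*$, whose word probabilities we also denote by $\pi_\theta$. For small $\theta_0$ its transition probabilities are at least $\alpha/2$ and are within $C|\theta|$ of the original ones. So Lemma \ref{lem:local}, and \eqref{eq:dom} with $\alpha/2$ in place of $\alpha$, hold for it uniformly in $\theta$. The variable $\imath_t$, still defined by the original source, has $\pi_\theta$-mean $H+\theta\chi$, where
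\[
\chi:=2^{-k^*}\sum_{s\in\{0,1\}^{k^*}}\frac12\ln\frac1{p(0|s)p(1|s)}-H\geq\ln2-H>0.
\]

Put $\zeta=q^*(\beta-\beta^*)/24$ and $\theta_1=\min\{\theta_0,\zeta/3\}$. Let $A\geq\max\{1,4/\chi\}$ be a constant to be fixed below.

Suppose first that $\kappa\geq(A/\theta_1)^2$. Then $\eta<1$, and so $|\ln m-kH|=k\eta\leq k/\sqrt\kappa$. Consider the two choices
\[
(\theta,d_1,q_1,\beta_1)=(A/\sqrt\kappa,\,0,\,1,\,\beta)\qquad\text{and}\qquad(-A/\sqrt\kappa,\,d^*,\,q^*,\,\beta^*).
\]
For at least one of them,
\begin{equation}\label{eq:far}
\PP\bigl(|b-\beta_1|\geq(\beta-\beta^*)/2\bigr)\geq\tfrac12 .
\end{equation}
Fix that choice. Let $\QQ$ be the law that agrees with $\PP$ on $\FF_m$ and uses the transition probabilities of $\pi_\theta$ afterwards.

By \eqref{eq:info} and Lemma \ref{lem:local}, all $s\in\mathbb S_k$ outside a set of $\pi_\theta$-probability at most $Ce^{-ck\theta^2}\leq Ce^{-cA^2}$ satisfy
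\[
|\ln\pi(s)+k(H+\theta\chi)|\leq k|\theta|\chi/2 .
\]
Recall that $A\chi\geq4$ and $k/\sqrt\kappa\geq\sqrt k$. Such a state therefore has $m\pi(s)\leq e^{-\sqrt k}$ if $\theta>0$, and $m\pi(s)\geq e^{\sqrt k}$ if $\theta<0$. In both cases Lemma \ref{lem:word} gives $\PP(\hat d(s)\neq d_1(s))\leq Ce^{-\sqrt k}$. For $t\geq m+k$, conditioning on $\FF_{t-k}$ and using \eqref{eq:dom} for the perturbed source gives
\[
\QQ\bigl(\hat d(S_t)\neq d_1(S_t)\bigr)\leq C\sum_s\pi_\theta(s)\PP\bigl(\hat d(s)\neq d_1(s)\bigr)\leq C\bigl(e^{-cA^2}+e^{-\sqrt k}\bigr),
\]
with constants that do not depend on $A$.

Let $n=\lceil2\ell/q^*\rceil$. The number of times $m\leq t<m+n$ with $\hat d(S_t)\neq d_1(S_t)$ has $\QQ$-mean at most $k+Cn(e^{-cA^2}+e^{-\sqrt k})$. Fix $A$ large, and then require $k$ and $\ell/k$ to be large, so that this mean is at most $\zeta n/24$. With $\QQ$-probability at least $\frac78$ there are then at most $\zeta n/3$ disagreements.

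Now form the sums \eqref{eq:NU} with $d_1$ in place of $\hat d$. The $\pi_\theta$-means of their terms differ from $q_1$ and $q_1\beta_1$ by at most $|\theta|\leq\zeta/3$. Since $n$ is large, Lemma \ref{lem:local} shows that, with $\QQ$-probability at least $\frac78$, all their centred partial sums of length at most $n$ are at most $\zeta n/3$ in absolute value. So with $\QQ$-probability at least $\frac34$,
\[
|N_j-jq_1|\leq\zeta n\quad\text{and}\quad|U_j-jq_1\beta_1|\leq\zeta n\qquad\text{for all }j\leq n.
\]
In that case $N_n\geq nq^*/2\geq\ell$. Taking $j$ with $N_j=\ell$ and using $n\leq3\ell/q^*$, we get
\[
|\bar\xi_\ell-\beta_1|\leq2\zeta n/\ell\leq(\beta-\beta^*)/4 .
\]
Together with \eqref{eq:far}, this shows that the event
\[
E:=\bigl\{N_n\geq\ell,\ |\bar\xi_\ell-b|\geq(\beta-\beta^*)/4\bigr\}\in\FF_{m+n}
\]
has $\QQ(E)\geq\frac14$. By the chain rule, the relative entropy of $\QQ$ with respect to $\PP$ on $\FF_{m+n}$ is at most $Cn\theta^2\leq C\ell/\kappa$. By the data processing inequality it is at least $\QQ(E)\ln(1/\PP(E))-\ln2$. Thus $\PP(E)\geq\frac1{16}e^{-C\ell/\kappa}$. The factor $\frac1{16}$ can be absorbed into the exponent because $\ell\geq\kappa$.

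Suppose finally that $\kappa<(A/\theta_1)^2$. For large $k$ we then have $k\eta^2=k/\kappa\geq C_0$. By the previous section, $\hat q>0$ on an event $G\in\FF_m$ of probability at least $\frac12$. On $G$ the selection times are almost surely finite stopping times. So, given $\FF_m$, each of the events $\{\bar\xi_\ell=0\}$ and $\{\bar\xi_\ell=1\}$ has probability at least $\alpha^\ell$. One of them implies $|\bar\xi_\ell-b|\geq\frac12$. As $\kappa$ is bounded, $\frac12\alpha^\ell\geq e^{-C\ell/\kappa}$, and part (b) is proved.\qed

\section{Proof of Theorem \ref{Th3}}

We first check that $\sigma>0$. If $\sigma=0$, the stationary martingale differences in the decomposition \eqref{eq:poisson} of $\imath_t$ vanish, so the partial sums of $\imath_t-H$ are bounded. By \eqref{eq:info}, all $2^k$ words then have $\pi(s)\geq ce^{-kH}$, for every $k$. This contradicts $H<\ln2$.

For a function $f$ of finitely many consecutive bits, with shifts $f_t$, define
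\[
\varsigma(f)^2:=\lim_{n\to\infty}\frac1n\Var\sum_{t=1}^nf_t=\sum_{t\in\mathbb Z}\Cov(f_0,f_t).
\]
If $f$ depends on the training sequence, we hold that sequence fixed and compute $\varsigma(f)$ and $\|f\|_2$ for an independent stationary copy of the source. The functional $\varsigma$ is a seminorm. It vanishes on the difference between $f_0$ and the moving average $r^{-1}(f_0+\cdots+f_{r-1})$, because that difference has bounded partial sums.

Suppose $f_t$ depends on $X_{t-K+1},\ldots,X_t$. By \eqref{eq:dom}, $\EE(f_t\mid\FF_{t-K})$ is a function of $k^*$ bits bounded by $C\|f\|_2$. So Lemma \ref{lem:local} gives the first of the following bounds, and the second follows by using Cauchy--Schwarz for $|t|<K$:
\begin{equation}\label{eq:cov}
|\Cov(f_0,f_t)|\leq Ce^{-c(t-K)}\|f\|_2^2\quad(t\geq K),\qquad\varsigma(f)\leq C\sqrt K\,\|f\|_2 .
\end{equation}

We use the functional central limit theorem for finite irreducible Markov chains \cite[Chapter 17]{MT}: from any initial state, $n^{-1/2}\sum_{t\leq nu}(f_t-\pi f)$ converges in law, as a process in $u$, to $\varsigma(f)$ times a standard Brownian motion. Apply it, given the training sequence, to
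\[
\hat f_t:=(1-\hat d(S_t))(X_{t+1}-\hat\beta),
\]
which has stationary mean zero. The $\nu$th selection occurs after $(1+o(1))\nu/\hat q$ steps almost surely, and the sum of the $\hat f_t$ up to that time is $\nu(\bar\xi_\nu-\hat\beta)$. This proves the first assertion of the theorem, with
\begin{equation}\label{eq:v}
\hat v=\varsigma(\hat f)^2/\hat q .
\end{equation}

Now let $k\to\infty$ as in the theorem, and put
\[
V_t:=\frac{-\ln\pi(S_t)-kH}{\sigma\sqrt k},\qquad W_t:=\one\{m\pi(S_t)\geq1\}=\one\Bigl\{V_t\leq\frac{\ln m-kH}{\sigma\sqrt k}\Bigr\}.
\]
By \eqref{eq:info} and the functional central limit theorem for $\imath_t$, for $0\leq u\leq1$ the pair $(V_0,V_{\lfloor uk\rfloor})$ tends in law to a standard normal pair with correlation $1-u$. Hence $\EE W_0\to\Phi(z)$. By \eqref{eq:cov}, the lags $|t|\geq k$ contribute $O(1)$ to $\varsigma(W)^2$. Dominated convergence for the other lags gives
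\begin{equation}\label{eq:W}
\frac{\varsigma(W)^2}{k}\to2\int_0^1\bigl(\Phi_u(z)-\Phi(z)^2\bigr)\,du .
\end{equation}
For $0<u<1$ the integrand is the variance of $\Phi((z-\sqrt u\,Y)/\sqrt{1-u})$ with $Y$ standard normal, so it is positive.

Next we show that a function of few bits, when multiplied by $W$, may be replaced by its mean. For fixed $t$, \eqref{eq:info} gives $|V_t-V_0|=O(k^{-1/2})$, and so $\PP(W_t\neq W_0)\to0$. Let $\phi$ be a fixed function as in Lemma \ref{lem:local}. For each fixed $r$, that lemma yields
\[
\limsup_{k\to\infty}\Bigl\|\frac1r\sum_{t=0}^{r-1}W_t\phi_{t+1}-W_0\,\pi\phi\Bigr\|_2\leq\frac{C}{\sqrt r}.
\]
The function inside the norm depends on $k+r$ bits. We take its expectation for the first claim below, and apply \eqref{eq:cov} and the remark on moving averages for the second. Letting $r\to\infty$, we obtain
\begin{equation}\label{eq:avg}
\EE W_0\phi_1\to\Phi(z)\,\pi\phi,\qquad\varsigma(W_0\phi_1-W_0\,\pi\phi)=o(\sqrt k).
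\end{equation}

Define the deterministic rule $\tilde d(s):=\one\{m\pi(s)\geq1\}\,d^*(s)$. By Lemma \ref{lem:word},
\[
\EE\,\pi\{\hat d\neq\tilde d\}\leq\pi\bigl\{s:|\ln(m\pi(s))|\leq k^{1/3}\bigr\}+e^{-k^{1/3}}+C\exp\{-ce^{k^{1/3}}/k\}.
\]
This tends to $0$, because $V_0$ has a continuous limit law. So \eqref{eq:avg}, applied to $d^*(S_0)$ and to $d^*(S_0)X_1$, gives
\[
\hat q\to1-\Phi(z)(1-q^*)=q(z),\qquad\hat q\hat\beta\to\beta-\Phi(z)(\beta-q^*\beta^*)
\]
in probability. The ratio of these limits is $\beta(z)$, which proves the claim about $\hat\beta$.

Finally take $\phi_{t+1}=d^*(S_t)(X_{t+1}-\beta(z))$, for which
\[
\pi\phi=\beta-q^*\beta^*-(1-q^*)\beta(z)=\frac{q^*(\beta-\beta^*)}{q(z)} .
\]
The $L^2$ distance from $\hat f_0$ to
\[
(1-\tilde d(S_0))(X_1-\beta(z))=X_1-\beta(z)-W_0\phi_1
\]
tends to $0$ in probability, and $\varsigma(X_1)$ does not depend on $k$. By \eqref{eq:cov} and \eqref{eq:avg},
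\[
\frac{\varsigma(\hat f)-(\pi\phi)\,\varsigma(W)}{\sqrt k}\to0
\]
in probability. Combining this with \eqref{eq:v}, \eqref{eq:W} and $\hat q\to q(z)$ gives the limit of $\hat v/k$.\qed

\end{document}
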